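# Finite-Horizon Single-Pull Restless Bandits: A Counterexample and a Short Proof of the Corrected Optimality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In a single-pull restless bandit, every arm may be activated at most once. Xiong et al. (AAMAS 2025) state that their single-pull index (SPI) policy has an average optimality gap of $\tilde{\mathcal O}(\rho^{-1/2})$, where $\rho$ is the number of arms per class. We show that this statement is false: on a three-state instance, the gap is at least $(\rho-1)/(6\rho)$. We repair the policy by letting each arm ask for a pull at most once, at a random time. For $N$ classes and horizon $T$, the repaired policy has gap at most $\frac G2\sqrt{T/(\rho N)}$, where $G$ is the largest gain from one pull. The proof consists of a telescoping sum, a coupling and a variance bound. It recovers the claimed inequality, with its constants, for all sufficiently large $\rho$, and for every $\rho$ when only pulls are rewarded. A matching lower bound shows that some such restriction is necessary for every policy that ranks arms by locally computed indices.

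**Keywords:** restless multi-armed bandits, single-pull constraint, index policy, optimality gap

## 1 Introduction

In a restless multi-armed bandit [12], a decision maker controls many Markov decision processes (MDPs), called arms, and may activate only a limited number at each time. Xiong et al. [13] introduced the variant in which no arm is activated twice. It models scarce interventions, such as a service call that each participant in a health program can receive only once.

Their SPI policy solves a linear program (LP), converts the solution into indices, and pulls arms in index order. Their main theorem bounds its optimality gap for a finite number of arms, and the argument uses Hellinger integrals, total variation estimates and two concentration inequalities. Analyses of general restless bandits typically track how the population drifts from the LP trajectory [5, 6], or maintain a simulated copy of each arm [7]. This leads to our question:

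> *Does the single-pull constraint allow an elementary proof of the optimality gap?*

It does, but the theorem must first be corrected. **We do not prove the theorem as printed in [13], because it is false.** Our contributions are as follows.

- **Failure example.** SPI is not asymptotically optimal, whichever optimal LP solution and tie-breaking rule it uses (Proposition 2).
- **Short proof.** With the same LP and the same index, a randomized eligibility rule gives a gap of at most $\frac G2\sqrt{T/(\rho N)}$ for every instance and every $\rho$ (Theorem 2). The bound has no logarithm and no dependence on the number of states. Corollary 1 gives conditions under which it implies the printed inequality.
- **Tightness.** In the worst case, no local index policy improves on this bound by more than a constant factor, and none satisfies the printed inequality for all parameters (Theorem 3).

Sampling actions from the LP solution is a known idea [15], and our accounting of budget overflows is closest to that of Hong et al. [7]. The simplification comes from the single pull: an arm whose request is refused can simply be retired, so errors never propagate. Appendix A gives a fuller comparison.

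## 2 System Model and Problem Formulation

There are $N$ classes, each containing $\rho$ arms. An arm of class $n$ has finite state space $\mathcal S$, actions $0$ (passive) and $1$ (pull), transition kernel $P_n(s,a,s')$, and rewards satisfying $|r_n(s,a)|\le r_{\max}$. Arms start independently from a distribution $\mathbf s_1$ and move independently given the actions.

A policy is *feasible* if it pulls each arm at most once and pulls at most $\rho K$ arms at each time $t\in[T]$. Here $\rho$ and $K$ are positive integers. Let $J^\pi$ be the expected total reward of $\pi$, and let $J^{\rm Opt}$ be its maximum over feasible policies. The average optimality gap is

$$\Delta(\pi):=\frac{J^{\rm Opt}-J^\pi}{\rho N}.$$

Following [13], give each $s\in\mathcal S$ a *dummy* copy $s_d$, and let $\mathcal S'$ be the enlarged state space. A pull in state $s$ leads to $s'_d$ with probability $P_n(s,1,s')$. In state $s_d$, both actions earn $r_n(s,0)$ and lead to $s'_d$ with probability $P_n(s,0,s')$. Dummy states have no initial mass. With states ranging over $\mathcal S'$, the LP is

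$$
\begin{aligned}
V:=\max_{\mu\ge0}\ &\sum_{n,t,s,a}\mu_n(s,a;t)\,r_n(s,a)\\
\text{s.t. }&\sum_{n,s}\mu_n(s,1;t)\le K&&\forall t,\\
&\sum_a\mu_n(s,a;t+1)=\sum_{s',a'}\mu_n(s',a';t)P_n(s',a',s)&&\forall n,s,\ t<T,\\
&\sum_a\mu_n(s,a;1)=\mathbf s_1(s)&&\forall n,s.
\end{aligned}\tag{1}
$$

Fix any optimal solution $\mu^\star$ and, with the convention $0/0=0$, put

$$\chi_n^\star(s;t):=\frac{\mu_n^\star(s,1;t)}{\mu_n^\star(s,0;t)+\mu_n^\star(s,1;t)}.$$

The *free policy* ignores the budget and pulls each unpulled arm independently with probability $\chi_n^\star(s;t)$. The following facts are standard.

**Proposition 1.** *We have $J^{\rm Opt}\le\rho V$. The free policy has expected reward $\rho V$, and its expected number of pulls at each time is at most $\rho K$.*

*Proof.* Given a feasible policy, record pulled arms as being in dummy states, and average the state–action laws over each class. The result satisfies the constraints of (1) and has objective value $J^\pi/\rho$.

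Next, let an arm of the enlarged MDP take action $1$ with probability $\chi^\star_n$. Its state–action law is $\mu_n^\star$, by induction on $t$: the equality constraints give the law of the state, and $\chi_n^\star$ splits it between the actions. Now replace every action in a dummy state by $0$. This preserves rewards and transitions, adds no pulls, and yields the free policy. ∎

### 2.1 The Existing Index Policy and a Failure Example

The SPI policy [13, Algorithm 1] activates arms in decreasing order of

$$\mathcal I_n(s;t):=\chi_n^\star(s;t)\,r_n(s,1)$$

while budget remains. A selected arm in a dummy state uses one unit of budget but is not pulled. Theorem 1 of [13] asserts that $\Delta(\mathrm{SPI})\to0$ as $\rho\to\infty$. Theorem 2 of [13] asserts that $\pi=\mathrm{SPI}$ satisfies

$$\Delta(\pi)\le 2r_{\max}T\sqrt{\frac{\ln2\rho}{2N\rho}}+5r_{\max}T\sqrt{\frac{\ln 2\rho}{2\rho^3}}\tag{2}$$

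with probability at least $1-1/\rho$. Both sides are deterministic, so for $\rho\ge2$ the assertion is simply (2).

**Example 1.** Let $N=T=2$, $K=1$ and $\mathcal S=\{0,1,2\}$, with two identical classes. An arm starts in state $1$ with probability $2/3$, in which case we call it *good*. Otherwise it starts in state $0$. Under either action the state moves along $1\to2\to0\to0$, so the MDP is unichain, as [13] requires. Passive rewards are zero, and

$$r(0,1)=-1,\qquad r(1,1)=1,\qquad r(2,1)=2.$$

**Proposition 2.** *In Example 1, $\Delta(\mathrm{SPI})\ge(\rho-1)/(6\rho)$. This holds for every optimal $\mu^\star$ and every tie-breaking rule, whether or not arms with nonpositive index are activated. The same bound holds for every policy that, at time $1$, pulls arms according to a fixed ordered list of some of the (class, state) pairs.*

Thus both theorems of [13] fail. At $\rho=10^4$, for instance, the gap exceeds $0.166$, while the right side of (2) is below $0.127$.

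**Remark 1.** The LP wants a quarter of the good arms pulled at time $1$ and the rest saved for time $2$. Sorting pulls at least about half of them. The sketch in [13, Appendix B.2] relies on a fraction $\chi^\star$ of the arms in each state being pulled, which sorting does not ensure. In [13, Appendix B.3], Hoeffding's inequality controls the deviation of a sum $S_\rho$ from its mean, but the mean is never bounded.

## 3 Proposed Method

### 3.1 The Randomized Single-Pull Index Policy

By Proposition 2, a different strict ranking of the states would not help. We therefore use $\chi^\star$ to decide which arms enter the ranking.

> **Algorithm 1 (R-SPI).** Solve (1) once. For $t=1,\dots,T$:
>
> 1. Each arm that has never made a request makes one, independently, with probability $\chi_n^\star(s;t)$, where $n$ is its class and $s$ is its state.
> 2. Sort the requests made at time $t$ by decreasing $\mathcal I_n(s;t)$, breaking ties by arm label.
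> 3. Pull the first $\rho K$ requesting arms, or all of them if there are fewer. Refuse the rest.

A refused arm remains passive until the end. The policy is feasible by construction.

### 3.2 Asymptotic and Non-Asymptotic Optimality

**Definition 1 (Gain).** Let $v_n(s;t)$ be the expected reward over times $t,\dots,T$ of a class-$n$ arm that is in state $s\in\mathcal S$ at time $t$ and stays passive, with $v_n(\cdot\,;T+1)=0$. The *gain* of a pull is

$$g_n(s;t):=r_n(s,1)+\sum_{s'\in\mathcal S}P_n(s,1,s')\,v_n(s';t+1)-v_n(s;t),$$

computed in the original MDP. We put $G:=\max_{n,s,t}g_n(s;t)^+$, where $x^+=\max(x,0)$.

A gain is a difference of two expected sums of at most $T$ rewards, so $G\le2r_{\max}T$.

**Theorem 1.** *On every instance, $\Delta(\text{R-SPI})\to0$ as $\rho\to\infty$.*

This is immediate from our main result.

**Theorem 2.** *For every instance and every $\rho\ge1$,*

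$$\Delta(\text{R-SPI})\le\frac G2\sqrt{\frac{T}{\rho N}}.\tag{3}$$

To compare (3) with (2), we need one more quantity. If the passive kernel $Q_n:=P_n(\cdot,0,\cdot)$ is unichain, the Poisson equation $r_n(\cdot,0)=\beta_n\mathbf 1+(I-Q_n)h_n$ has a solution, with $h_n$ unique up to an additive constant [11, Chapter 8]. Set $H:=\max_n(\max h_n-\min h_n)$. This depends only on the passive dynamics and rewards, and not on $T$, $K$ or $\rho$.

**Corollary 1.** *R-SPI satisfies (2), even without its second term, whenever $G^2\le8r_{\max}^2T\ln2\rho$. Each of the following conditions is sufficient:*

1. *$T\le2\ln2\rho$.*
2. *In each class, the passive reward does not depend on the state.*
3. *The arms are unichain and $\rho\ge\exp\big(H/(2r_{\max})\big)$.*

Condition 2 covers the maternal-health and Ehrenfest models of [13] for all parameter values. Condition 3 gives (2) under the hypotheses of [13], for all horizons at once, as soon as $\rho$ passes an explicit threshold.

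There is also a high-probability statement for the realized reward.

**Corollary 2.** *With probability at least $1-1/\rho$, the realized total reward $R$ of R-SPI satisfies*

$$\frac{J^{\rm Opt}-R}{\rho N}\le\frac G2\sqrt{\frac T{\rho N}}+6r_{\max}T\sqrt{\frac{\ln\rho}{2N\rho}}.$$

Finally, we show that a restriction such as the one in Corollary 1 is needed.

**Definition 2 (Local index policy).** At each time, every unpulled arm either abstains or bids a real index. It does so by a fixed rule applied to its own state history and its own independent randomness. The rule may depend on the arm, the instance and $\rho$. The $\rho K$ highest bidders are pulled, or all bidders if there are fewer, with ties broken arbitrarily.

R-SPI is a local index policy.

**Theorem 3.** *There is an absolute constant $\rho_0$ with the following property. For every integer $L\ge1$, there is a unichain instance with $N=G=2L$, $K=1$, $T=3L-1$ and $r_{\max}=2$ on which, for all $\rho\ge\rho_0$, every local index policy has*

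$$\Delta(\pi)\ge\frac{L}{20\sqrt\rho}.$$

**Remark 2.** On these instances, (3) is at most $L\sqrt{3/(2\rho)}$, so it is tight within a factor of $25$. For $L=\rho$, the gap is at least $\sqrt\rho/20$, whereas the right side of (2) is $\mathcal O(\sqrt{\ln\rho})$. Hence no local index policy satisfies (2) for all parameters.

## 4 Conclusions

The SPI policy can lose a constant amount per arm, however large the population. If each arm instead requests its pull once, with the probabilities given by the LP, the loss against the LP is exactly the expected gain of the refused requests. A variance bound then gives an optimality gap that is the best possible, up to a constant, for local index policies.

## A Related Work

Earlier work bears on this paper in three ways.

- **LP-based policies.** Hu and Frazier [8] proved asymptotic optimality over a finite horizon, and Zayas-Cabán et al. [15] analyzed a randomized policy built from the LP. Square-root gaps appear in [2, 3, 5, 6]. Such results apply to the enlarged MDP, so the rate $\rho^{-1/2}$ for *some* policy is not new. The square-root theorem of [5] uses an induction whose constant grows exponentially with $T$, and the bound of [6] grows with the numbers of states and classes.

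- **Coupling and rounding.** The closest argument is that of Hong et al. [7] for average reward. They run independent virtual arms and bound the budget overflow. They then use a synchronization assumption and Little's law to control how long real and virtual arms disagree. We borrow the comparison with independent arms and the overflow estimate, and need none of the remaining steps. Enforcing a constraint in expectation and then discarding excess requests is also familiar in mechanism design [1]. Identity (4) below is the performance difference lemma [9].

- **Limits of index policies.** Gast et al. [5] relate asymptotically optimal priority policies to non-degeneracy of the LP. Example 1 exploits a degeneracy of this kind. Yan et al. [14] prove a square-root lower bound for a class of fluid policies on a two-period instance. Theorem 3 concerns a different class of policies, respects the single-pull constraint, and tracks the horizon.

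## B Missing Proofs

### B.1 Proof of Theorems 1 and 2

**Summing the gains.** For both $a=0$ and $a=1$, Definition 1 gives

$$r_n(s,a)+\sum_{s'}P_n(s,a,s')\,v_n(s';t+1)-v_n(s;t)=a\,g_n(s;t).$$

Take expectations along each arm's trajectory, and sum over times and arms. The $v$ terms telescope. Hence every policy, whether or not it respects the budget, satisfies

$$J^\pi=J^0+\mathbb E_\pi[\text{sum of the gains of all pulls}],\tag{4}$$

where $J^0$ is the expected reward of never pulling.

**Coupling the two policies.** Independently for each arm, draw in advance a passive trajectory and the request coins along it. The arm follows this trajectory until it is pulled, and uses fresh randomness afterwards. Run R-SPI and the free policy on these same draws.

Under both policies, an arm is passive until its first successful coin. Both therefore see the same requests, at the same times and in the same states. Let $D_t$ be the number of requests at time $t$. The free policy grants them all, while R-SPI refuses $(D_t-\rho K)^+$ of them. By Proposition 1 and (4),

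$$J^{\rm Opt}-J^{\text{R-SPI}}\le J^{\rm free}-J^{\text{R-SPI}}\le G\sum_{t=1}^T\mathbb E(D_t-\rho K)^+.$$

**Counting the refusals.** Each $D_t$ is a sum of independent indicators, so its variance is at most its mean $m_t$. Proposition 1 gives $m_t\le\rho K$. Each arm requests at most once, so $\sum_tm_t\le\rho N$. Using Cauchy–Schwarz twice,

$$\sum_t\mathbb E(D_t-\rho K)^+\le\sum_t\mathbb E(D_t-m_t)^+=\frac12\sum_t\mathbb E|D_t-m_t|\le\frac12\sum_t\sqrt{m_t}\le\frac12\sqrt{T\rho N}.$$

Multiplying by $G/(\rho N)$ gives (3). Since $\Delta\ge0$, Theorem 1 follows. ∎

### B.2 Proof of Corollaries 1 and 2

**Corollary 1.** Squaring shows that (3) is at most the first term of (2) exactly when $G^2\le8r_{\max}^2T\ln2\rho$. Since $G\le2r_{\max}T$, it suffices to show that $G\le4r_{\max}\ln2\rho$.

Under condition 1, this is immediate. For the other two conditions, write $\operatorname{sp}f=\max f-\min f$ and observe that

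$$g_n(s;t)\le2r_{\max}+\operatorname{sp}v_n(\cdot\,;t+1).$$

Under condition 2, the span is zero, and $2<4\ln2$ finishes the proof. Under condition 3, summing the Poisson equation gives

$$v_n(\cdot\,;t+1)=(T-t)\beta_n\mathbf 1+h_n-Q_n^{T-t}h_n,$$

whose span is at most $2H$. Hence $G\le2r_{\max}+4r_{\max}\ln\rho\le4r_{\max}\ln2\rho$. ∎

**Corollary 2.** We use McDiarmid's inequality [10]: if a function $f$ of $M$ independent inputs changes by at most $c$ when one input changes, then $\Pr(f\le\mathbb Ef-\varepsilon)\le e^{-2\varepsilon^2/(Mc^2)}$.

Take all the randomness of one arm as one input, so that $M=\rho N$. An arm's reward is determined by its input and by whether its request is granted. Changing one input deletes at most one request and inserts at most one. The order of the other requests is unchanged, so each of these two operations alters the outcome of at most one other request.

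At most three arms are therefore affected, and we may take $c=6r_{\max}T$. Choose $\varepsilon=c\sqrt{M\ln\rho/2}$ and apply Theorem 2. ∎

### B.3 Proof of Proposition 2

Let $Z_n\le\rho$ be the number of good arms in class $n$. Then $Z=Z_1+Z_2$ has mean $4\rho/3$ and variance $4\rho/9$.

**Bounding the optimum.** Pull $(Z-\rho)^+$ good arms at time $1$ and the remaining $\min(Z,\rho)$ at time $2$. This is feasible and earns $Z+\rho-(\rho-Z)^+$. Apply the inequality $(u-a)^+\le u^2/(4a)$ with $u=\mathbb EZ-Z$ and $a=\rho/3$. It gives $\mathbb E(\rho-Z)^+\le1/3$, so

$$J^{\rm Opt}\ge(7\rho-1)/3.\tag{5}$$

It remains to show that each policy in the statement earns at most $2\rho$ in expectation.

**Bounding SPI.** Taking $\rho=2$ in (5) and Proposition 1 gives $V>2$. Time $2$ contributes at most $2$ to the LP objective, so $\mu_n^\star(1,1;1)>0$ for some class $n$.

At time $1$, the good arms of this class have positive index, arms in state $0$ have nonpositive index, and no arm is in a dummy state. SPI therefore pulls some number $x\ge Z_n$ of good arms. Its total reward is at most $x+2(Z-x)\le2Z-Z_n$, which has mean $2\rho$.

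**Bounding a fixed list.** If the list is empty, nothing is pulled at time $1$, and the reward is at most $2\rho$. Otherwise the first pair contains at most $\rho$ arms, and all of them are pulled. If this pair is $(n,1)$, the preceding estimate applies. If it is $(n,0)$, these pulls cost $\rho-Z_n$, while the good arms earn at most $Z+\rho$. The reward is then at most $Z+Z_n$, which again has mean $2\rho$. ∎

Since $(2Z-Z_n)/\rho\to2$ in probability, reading (2) as a statement about the realized reward of SPI does not rescue it.

### B.4 Proof of Theorem 3

**Constructing the instance.** We place $L$ copies of Example 1 in consecutive time windows and pay each reward $L$ times. Classes $2\ell-1$ and $2\ell$ form *block* $\ell$. The states are:

- waiting states $(t,b)$, with $t\in[2L]$ and $b\in\{\text{good},\text{bad}\}$;
- paying states $[c,k]$, with $c\in\{-1,1,2\}$ and $1\le k<L$;
- an absorbing state $\bot$ with zero reward, which we also denote by $(2L+1,b)$ and $[c,0]$.

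An arm starts in $(1,\text{good})$ with probability $2/3$ and in $(1,\text{bad})$ otherwise. In state $(t,b)$, the passive action earns $0$ and leads to $(t+1,b)$. A pull earns $c$ and leads to $[c,L-1]$. In block $\ell$, we set $c=1$ at $(2\ell-1,\text{good})$, $c=2$ at $(2\ell,\text{good})$, and $c=-1$ at every other waiting state. Under either action, $[c,k]$ earns $c$ and leads to $[c,k-1]$.

Every trajectory reaches $\bot$, so the MDP is unichain. Since $T=3L-1$, a pull at any time $t\le 2L$ earns $cL$ in total, and $G=2L$. Using the policy behind (5) in each block gives

$$J^{\rm Opt}\ge L^2(7\rho-1)/3.$$

**Bounding the reward of a block.** Fix a local index policy and a block $\ell$ with $Z$ good arms. Let $e$, $x$ and $y$ be the numbers of these arms pulled before time $2\ell-1$, at time $2\ell-1$, and at time $2\ell$. Let $z$ be the number of all other arms pulled at time $2\ell-1$. The total reward is at most $L$ times the sum over blocks of $x+2y-z$.

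Put $W=Z-e-x$. Since $2y\le2\min(W,\rho)=W+\rho-|W-\rho|$, we have

$$x+2y-z\le Z+\rho-\Lambda,\qquad\Lambda:=|W-\rho|+e+z.\tag{6}$$

Let $Y$ count the good arms of the block that would abstain at time $2\ell-1$ if still unpulled. If all bidders at that time are pulled, then $Y-e\le W\le Y$, and so $\Lambda\ge|Y-\rho|$. Otherwise $x+z=\rho$, and so $\Lambda\ge\rho-W+z\ge2\rho-Z$. In both cases,

$$\Lambda\ge\min\{|Y-\rho|,\ 2\rho-Z\}.$$

**Bounding the fluctuations.** By Chebyshev's inequality, $2\rho-Z\ge\rho/3\ge\sqrt\rho/4$ except with probability at most $4/\rho$.

By locality, $Y$ is a sum of $2\rho$ independent indicators, each with mean at most $2/3$. Its variance $\sigma^2$ therefore satisfies $\mathbb EY/3\le\sigma^2\le\rho/2$. Let $p=\Pr(|Y-\rho|<\sqrt\rho/4)$. If $\mathbb EY\le\rho/2$, then Chebyshev's inequality gives $p\le8/\rho$.

Otherwise $\sigma^2\ge\rho/6$, and we use the Berry–Esseen theorem [4, Section XVI.5]. For a sum of independent indicators, it states that the distribution function is uniformly within $C/\sigma$ of the normal one with the same mean and variance, where $C$ is an absolute constant. Thus

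$$p\le\frac{\sqrt\rho/2}{\sigma\sqrt{2\pi}}+\frac{2C}{\sigma}\le\sqrt{\frac3{4\pi}}+2C\sqrt{\frac6\rho}.$$

**Combining the bounds.** Since $\sqrt{3/(4\pi)}<0.49$, we have $\Pr(\Lambda\ge\sqrt\rho/4)\ge1/2$ once $\rho$ exceeds an absolute constant. As $\Lambda\ge0$, this gives $\mathbb E\Lambda\ge\sqrt\rho/8$ in every block. By (6), $J^\pi\le L^2(7\rho/3-\sqrt\rho/8)$. Therefore

$$J^{\rm Opt}-J^\pi\ge L^2\Big(\frac{\sqrt\rho}8-\frac13\Big)\ge\frac{L^2\sqrt\rho}{10},$$

where the last step holds for $\rho\ge178$. Dividing by $\rho N=2L\rho$ completes the proof. ∎
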